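# Mean-field neural networks without the curse of dimensionality: noisy monotone games with quadratic cost and Barron interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large a cylindrical mean-field neural network must be in order to approximate the solution of a master equation uniformly on a ball of the Wasserstein space over $\mathbb R^d$. We consider games with quadratic control cost, non-degenerate idiosyncratic noise, additive common noise and arbitrary horizon. The couplings are Lasry–Lions monotone polynomials of the measure, with Lipschitz kernels of bounded spectral Barron norm. This class contains every monotone convolution coupling with a bounded, even, Lipschitz kernel. At each fixed time, accuracy $\varepsilon$ is reached with latent dimension $d\,\varepsilon^{-C}$ up to a logarithm, where $C$ does not depend on $d$. The number of parameters is polynomial in $d$, $1/\varepsilon$, the radius of the ball and the frequency scale of the kernels. The bound on the latent dimension also holds for non-convex mean-field control with symmetric Lipschitz Barron kernels. Without noise, a smooth monotone convolution game requires a latent dimension exponential in $d$ at accuracy of order $d^{-4}$.

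## 1 Introduction

The value and the equilibrium feedback of a mean-field game depend on the state $x\in\mathbb R^d$ of a player and on the distribution $\mu$ of the population. They are described by the master equation, a PDE on the Wasserstein space [5]. To compute such functions for all distributions at once, Pham and Warin [16] introduced the cylindrical networks
$$(x,\mu)\longmapsto \Psi\big(x,\langle\varphi,\mu\rangle\big),$$
where the inner network $\varphi$ takes values in a latent space $\mathbb R^k$ and $\Psi$ is the outer network. They proved universal approximation in mean square under a training measure. In dimension one, they observed that small networks can remain accurate on distributions quite unlike the training data.

Universality leaves open whether this architecture is viable in high dimension. The test functions $\varphi$ are fixed before $\mu$ is seen. The statistics that matter to a player depend on the equilibrium, and hence on $\mu$ itself. It is therefore unclear whether polynomially many linear statistics can serve all initial distributions, even when the costs of the game are cylindrical.

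In this paper we answer this question for games with quadratic control cost and monotone polynomial couplings with Lipschitz Barron kernels. With idiosyncratic noise, we prove that the solution is uniformly $\varepsilon$-close to the expectation of a Barron function of $O(\log(1/\varepsilon))$ independent samples of $\mu$. The norm of this function is at most $\varepsilon^{-C}$, whatever the dimension and the common noise. This yields cylindrical networks of polynomial size and fixed depth that are accurate at every point of a Wasserstein ball. There is no smallness condition on the horizon or on the couplings. For bounded, even, Lipschitz convolution kernels, the Barron assumption follows from monotonicity.

Next, we examine the roles of monotonicity and noise. For mean-field control with symmetric Lipschitz Barron kernels, the latent dimension remains polynomial without any convexity. Noise, on the other hand, cannot be dropped. We give a game for which the latent dimension needed at accuracy of order $d^{-4}$ is polynomial in $d$ at every fixed positive noise level, and exponential at zero noise. All these results concern approximation, and we do not analyse training.

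The proof multiplies the couplings by a complex parameter $z$. Monotonicity makes the equilibrium analytic in a neighbourhood of $[0,1]$ whose size does not depend on $d$. Noise makes its Taylor coefficients at $z=0$ Barron functions with geometrically growing norms. The Taylor series need not converge at $z=1$, but it can be resummed at polynomial cost.

*Related works.* The universal approximation theorem of [16] has been extended to conditional laws under common noise [1] and to labelled distributions [15]. For general Lipschitz functions of a measure, the quantitative bound of [14] uses of order $\varepsilon^{-d}$ features and an outer network exponential in that number. The rates of [6] concern one initial law and deteriorate with $d$, and the Galerkin method of [7] keeps all Fourier modes below a cutoff. In finite dimension, Barron data are treated in [8] for the viscous Hamilton–Jacobi equation, and in [9] for stationary Bellman equations with large discount. An exponential lower bound for set networks with analytic activations is proved in [18]; ours allows arbitrary features. We know of no earlier bound, polynomial in $d$ and $1/\varepsilon$, for the uniform approximation of a master equation outside explicitly solvable models.

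Several tools are borrowed. The monotonicity argument is due to Lasry and Lions [10], and its use on the linearized system with common noise follows [5]. Resummation from a domain of analyticity is the idea of Barvinok's interpolation method [3]. Our Fourier majorants are in the spirit of [12, 13], the sampling step is that of [2, 17], and the reduction used for control is a conditional gradient argument, as in [11].

Section 2 gives the results for games, Section 3 treats non-convex control, and Section 4 presents the example without noise. The proofs are collected in Appendix A.

**Notations.** We write $|\cdot|$ for the Euclidean or Hermitian norm, and $|\lambda|$ for the variation of a vector measure $\lambda$. The dot product and the pairing $\langle\phi,\mu\rangle=\int\phi\,d\mu$ are bilinear. We set $\hat\mu(\eta)=\int e^{i\eta\cdot y}\mu(dy)$ and
$$\mathcal B_R=\Big\{\mu\in\mathcal P_2(\mathbb R^d):\int|y|^2\mu(dy)\le R^2\Big\}.$$
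Given a frequency scale $\kappa>0$, let $\varpi(\eta)=(1+|\eta|/\kappa)^{1/4}$, so that $\varpi(\eta+\eta')\le\varpi(\eta)\varpi(\eta')$. The *weighted mass* of a positive measure $\pi$ on $(\mathbb R^d)^{1+n}$ is
$$[\pi]=\int\prod_{l=0}^n\varpi(\xi_l)\,\pi(d\xi).$$
If $v(y)=\int e^{i\xi\cdot y}\lambda_v(d\xi)$ on $(\mathbb R^d)^{1+n}$, its *spectral Barron norm* is $\|v\|_\kappa=[\,|\lambda_v|\,]$. The activation of all networks is either ReLU or $\tanh$.

## 2 Approximating the solution of the master equation

### 2.1 The mean-field game

Fix $T>0$, $\sigma>0$ and a $d\times d$ matrix $\sigma_0$. A player controls
$$dX_s=\alpha_s\,ds+\sigma\,dW_s+\sigma_0\,dW^0_s,\qquad t\le s\le T,\tag{2.1}$$
where $W,W^0$ are independent Brownian motions. Controls are bounded Borel functions of time, of the current state and of the past of the common noise $W^0$. Against a flow $(\mu_s)$ adapted to $W^0$, the player pays
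$$\mathbb E\Big[\int_t^T\Big(\tfrac12|\alpha_s|^2+F(X_s,\mu_s)\Big)ds+G(X_T,\mu_T)\Big].$$
An equilibrium from $(t,\mu)$ is a control that is optimal, for $X_t\sim\mu$, against its own flow $\mu_s=\mathrm{Law}(X_s\mid W^0)$. The couplings are polynomials of order $r\ge1$ with real kernels:
$$F(x,\mu)=\int f(x,y)\,\mu^{\otimes r}(dy),\qquad G(x,\mu)=\int g(x,y)\,\mu^{\otimes r}(dy).$$

**(H1)** $\|f\|_\kappa,\|g\|_\kappa\le B$, and $f,g$ are $B$-Lipschitz in $x$ for every $y$.

**(H2)** $\langle F(\cdot,\mu)-F(\cdot,\mu'),\mu-\mu'\rangle\ge0$ for all probability measures $\mu,\mu'$, and likewise for $G$.

Under these assumptions there is a unique equilibrium flow (Lemmas A.1 and A.2). We denote by $U(t,x,\mu)$ the minimal cost against this flow for a player starting from $x$. This is the probabilistic solution of the master equation
$$-\partial_tU-\mathcal LU+\tfrac12|\nabla_xU|^2+\int\partial_\mu U(t,x,\mu)(y)\cdot\nabla_xU(t,y,\mu)\,\mu(dy)=F,\qquad U(T,\cdot)=G,$$
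where $\mathcal L$ is the generator of the uncontrolled state and conditional law; see [5]. We use only the definition through the game. The equilibrium feedback is $-\nabla_xU$, and we approximate it together with the value by setting
$$\mathbf U_t(x,\mu)=\big(U(t,x,\mu),\ \sqrt{T-t}\,\nabla_xU(t,x,\mu)\big)\in\mathbb R^{1+d}.$$

Throughout the paper, **$C$ denotes constants that depend only on $(B,r,T,\sigma)$**. In particular, they do not depend on $d$, $\kappa$ or $\sigma_0$.

### 2.2 Neural network approximations

We first describe the structure of the solution on the whole Wasserstein space.

**Theorem 2.1.** *Assume (H1)–(H2). For all $t<T$ and $\varepsilon\in(0,\frac12]$, there exist $n\le C\log(1/\varepsilon)$ and $v:(\mathbb R^d)^{1+n}\to\mathbb R^{1+d}$ with $\|v\|_\kappa\le\varepsilon^{-C}$ such that*
$$\Big|\mathbf U_t(x,\mu)-\int v(x,y)\,\mu^{\otimes n}(dy)\Big|\le\varepsilon,\qquad\forall x\in\mathbb R^d,\ \mu\in\mathcal P_2(\mathbb R^d).$$

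**Proof.** See Appendix A.4. $\square$

Our main result follows from this representation.

**Theorem 2.2.** *Assume (H1)–(H2). For all $t<T$, $R>0$ and $\varepsilon\in(0,\frac12]$, there exist a network $\varphi:\mathbb R^d\to\mathbb R^k$ with one hidden layer and a network $\Psi$ with two hidden layers such that*
$$\big|\mathbf U_t(x,\mu)-\Psi(x,\langle\varphi,\mu\rangle)\big|\le\varepsilon,\qquad\forall\,|x|\le R,\ \mu\in\mathcal B_R.$$
*The latent dimension satisfies $k\le d\,\varepsilon^{-C}\log(2+\kappa R)$, and the two networks have at most $d^2(1+\kappa R)^2\varepsilon^{-C}$ nonzero parameters.*

**Proof.** See Appendix A.5. $\square$

For convolution couplings, no assumption on the Fourier transform is needed.

**Corollary 2.3.** *Let $F(\cdot,\mu)=K_F*\mu$ and $G(\cdot,\mu)=K_G*\mu$, where $K_F,K_G$ are even, bounded by $B$ and $B$-Lipschitz. If (H2) holds, then the conclusions of Theorems 2.1 and 2.2 hold with $\kappa=\sqrt d$.*

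**Proof.** Let $K$ be either kernel. By (H2), $K(0)-K$ is a real continuous negative definite function. By the Lévy–Khintchine formula [4], it is the sum of a nonnegative quadratic form and of $\int(1-\cos\eta\cdot x)\,\Pi(d\eta)$, where $\Pi$ is a positive symmetric measure on $\mathbb R^d\setminus\{0\}$. The quadratic form vanishes because $K$ is bounded. Averaging over $x\sim\mathcal N(0,s^2I)$ gives
$$\int\big(1-e^{-s^2|\eta|^2/2}\big)\,\Pi(d\eta)\le B\min(2,s\sqrt d).$$
Hence $\Pi$ has mass at most $2B$, and $\Pi(|\eta|>\tau\sqrt d)\le3B/\tau$ for all $\tau>0$. The kernel $K(x-y)$ therefore has Barron norm at most
$$3B+\int(1+|\eta|/\sqrt d)^{1/2}\,\Pi(d\eta),$$
which is bounded by an absolute multiple of $B$. $\square$

**Remark 2.4.** The corollary covers $e^{-|x|^2/2}$ and the non-smooth kernel $e^{-|x|}$, with $B=1$ in every dimension. Since Theorem 2.2 is uniform, a single network has test error at most $\varepsilon^2$, in the sense of [16], for every test distribution supported in the ball of radius $R$. The exponent $C$ given by the proof may be large, and we do not determine its optimal value.

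## 3 Non-convex mean-field control

Suppose now that $f$ and $g$ are symmetric in their $r+1$ arguments, and set
$$\mathcal F(\mu)=\frac1{r+1}\int f\,d\mu^{\otimes(r+1)},\qquad\mathcal G(\mu)=\frac1{r+1}\int g\,d\mu^{\otimes(r+1)}.$$
With the dynamics (2.1), $X_t\sim\mu$ and $\mu_s=\mathrm{Law}(X_s\mid W^0)$, consider
$$V(t,\mu)=\inf_\alpha\mathbb E\Big[\int_t^T\Big(\tfrac12|\alpha_s|^2+\mathcal F(\mu_s)\Big)ds+\mathcal G(\mu_T)\Big].$$
We do not assume (H2). Attractive interactions are thus allowed, and optimal controls need not be unique.

**Theorem 3.1.** *Assume (H1), with $f,g$ symmetric. For all $t<T$, $R>0$ and $\varepsilon\in(0,\frac12]$, there exist $J\le d\,\varepsilon^{-C}\log(2+\kappa R)$ frequencies $\eta_j\in\mathbb R^d$ such that*
$$|V(t,\mu)-V(t,\mu')|\le\varepsilon+\varepsilon^{-C}\max_{j\le J}|\hat\mu(\eta_j)-\hat\mu'(\eta_j)|,\qquad\forall\mu,\mu'\in\mathcal B_R.\tag{3.1}$$
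*Consequently, a cylindrical network of latent dimension $2J$ approximates $V(t,\cdot)$ within $2\varepsilon$ uniformly on $\mathcal B_R$.*

**Proof.** See Appendix A.6. $\square$

This theorem gives no bound on the size of the outer network.

## 4 An example without noise

Let $d=n+1\ge5$, write $x=(x_0,\dots,x_n)$, and define
$$K(x)=\frac an\sum_{j=1}^n\cos(x_0+x_j)+\frac{\cos(Lx_0)}{100L^2},\qquad a=\frac\pi{2000\,n},\quad L=1000\,n^2.$$
Take $T=1$, $F=0$, $G(\cdot,\mu)=K*\mu$ and $\sigma=\sigma_0=0$, with open-loop controls. The kernel is smooth, even, positive definite, bounded by $1$ and $1$-Lipschitz. The terminal cost depends on $\mu$ through only $2d$ linear statistics.

**Theorem 4.1.** *This game has a unique equilibrium from every initial law. Let $k\le2^{d-2}-d$, and let $\varphi:\mathbb R^d\to\mathbb R^k$ and $\Psi:\mathbb R^d\times\mathbb R^k\to\mathbb R$ be arbitrary maps. Then there exist $|x|\le4$ and a finitely supported $\mu\in\mathcal B_{5\sqrt d}$ such that*
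$$|U(0,x,\mu)-\Psi(x,\langle\varphi,\mu\rangle)|\ge10^{-9}d^{-4}.$$

**Proof.** See Appendix A.7. $\square$

For any fixed $\sigma>0$, Corollary 2.3 applies to the same costs with $B=1$. It gives accuracy $10^{-10}d^{-4}$ on the same set with a number of parameters polynomial in $d$.

## Appendix A. Proofs of the approximation theorems and of the lower bound

### A.1 The game in the moving frame

In A.1–A.6 we take $\sigma=1$. This is achieved by dividing states by $\sigma$ and costs by $\sigma^2$, which leaves $\kappa R$ unchanged. We also take the initial time to be $0$ and write $T$ for the remaining horizon. All constants depend only on an upper bound for it.

Let $\omega$ be the path of $W^0$. All processes are Borel and non-anticipative in $\omega$. We define $\mathbb E_tY(\omega)$ as the expectation of $Y$ along the path that equals $\omega$ up to time $t$ and then continues as an independent Brownian motion. This is defined for every $\omega$, and the tower property holds everywhere.

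Subtracting $\sigma_0\omega_s$ from all states turns (2.1) into $dX_s=\beta_s(\omega,X_s)ds+dW_s$. The kernels become random translates, denoted by $f_s$ and $g$. Translation only changes the phase of a Fourier measure. Thus, with $\Gamma$ the sum of the variations of the two original Fourier measures, we have:

**(H′)** For every $(s,\omega)$, the real kernels $f_s,g$ are $B$-Lipschitz in $x$, define monotone couplings $F_s,G$, and satisfy $|\lambda_{f_s}|,|\lambda_g|\le\Gamma$. The measure $\Gamma$ is deterministic and $[\Gamma]\le2B$.

Sections A.1–A.3 use only (H′). We extend $F_s$ and $G$ to complex measures by their defining formulas.

Let $P_s=e^{s\Delta/2}$. Since $\mathbb E|e\cdot W_s|\le\sqrt s\,|e|$ for $e\in\mathbb C^d$, we have the dimension-free estimates
$$\|\nabla P_s\ell\|_\infty\le s^{-1/2}\|\ell\|_\infty,\qquad\|\mathrm{div}P_sj\|_1\le s^{-1/2}\|j\|_1,\qquad\|\nabla P_sh\|_\infty\le\mathrm{Lip}(h).\tag{A.1}$$
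Gronwall's lemma will always mean its version with kernel $|t-s|^{-1/2}$. Define
$$\mathcal R(h,\ell)_t=\mathbb E_t\Big[P_{T-t}h+\int_t^TP_{s-t}\ell_s\,ds\Big],\qquad\mathcal D(j)_t=-\int_0^t\mathrm{div}P_{t-s}j_s\,ds.$$
For a bounded feedback $\beta$ and fixed $\omega$, the state equation has a unique weak solution by Girsanov's theorem. By Itô's formula, its law $m^\beta$ solves $m_t=P_t\mu+\mathcal D(\beta m)_t$. By (A.1), it is the only solution bounded in total variation.

Let $w=\mathcal R(h,\ell)$, and let $\rho_s=P_{s-t}\rho_t-\int_t^s\mathrm{div}P_{s-\tau}j_\tau\,d\tau$ for $s\ge t$. Then
$$\langle w_t,\rho_t\rangle=\mathbb E_t\Big[\langle h,\rho_T\rangle+\int_t^T\big(\langle\ell_s,\rho_s\rangle-\langle\nabla w_s,j_s\rangle\big)ds\Big].\tag{A.2}$$
To see this, insert the formula for $\rho$ in $\langle h,\rho_T\rangle+\int_t^T\langle\ell_s,\rho_s\rangle ds$, then use Fubini's theorem and the tower property.

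Let $\mathcal X$ be the Banach space of pairs $(p,m)$ of random fields, valued in $\mathbb C^d$ and $\mathbb C$, with norm
$$\sup_{t<T,\,\omega}\|p_t\|_{L^\infty}+\sup_{t>0,\,\omega}\|m_t\|_{L^1}.$$
For $z\in\mathbb C$, consider the system
$$p=\nabla u,\qquad u=\mathcal R\big(zG(m_T),\ zF(m)-\tfrac12p\cdot p\big),\qquad m=P\mu-\mathcal D(pm).\tag{A.3}$$
We write it as $(p,m)=\mathcal T(z,p,m)$. By (A.1), $\mathcal T$ is a polynomial map from $\mathbb C\times\mathcal X$ to $\mathcal X$ whose multilinear coefficients have norm at most $C$.

**Lemma A.1.** *Let $z\in[0,1]$ and let $(p,m)$ be a real solution of (A.3). Then $m$ is a flow of probability densities and $|p|\le B(1+T)$. The feedback $-p$ is an equilibrium for the couplings $zF,zG$, with value $u_0$. Every equilibrium has almost surely the flow $m$.*

**Proof.** We have $m=m^{-p}$ by uniqueness for the linear equation. Let $J_t(\beta;m)$ be the conditional cost of $\beta$ against $m$, starting at time $t$ from a law $\nu$. By (A.2),
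$$J_t(\beta;m)=\langle u_t,\nu\rangle+\tfrac12\mathbb E_t\int_t^T\langle|\beta_s+p_s|^2,m^\beta_s\rangle\,ds.\tag{A.4}$$
Thus $-p$ is optimal and $u$ is the value. The feedback $-p(\cdot-e)$ started from $x+e$ produces the translate of the optimal process started from $x$. Hence $u_t(x+e)\le u_t(x)+B(1+T)|e|$, which bounds $p$.

Let $\beta'$ be another equilibrium, with flow $m'$. By (A.4) and the optimality of $\beta'$,
$$\tfrac12\mathbb E\int_0^T\langle|\beta'_s+p_s|^2,m'_s\rangle ds\le J_0(\beta';m)-J_0(-p;m)+J_0(-p;m')-J_0(\beta';m').$$
The control costs cancel on the right, and what remains is nonpositive by monotonicity. So, for almost every $\omega$, $m'$ solves the same linear equation as $m$. $\square$

### A.2 Analytic dependence on the coupling

**Lemma A.2.** *There exists $\delta\in[1/C,1]$ such that, for every $\mu$, system (A.3) has a holomorphic solution $z\mapsto(p,m)(z)\in\mathcal X$ on*
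$$D=\{z\in\mathbb C:\mathrm{dist}(z,[0,1])<\delta\}.$$
*This solution is bounded by $C$, real on $[0,1]$, and equal to $(0,P\mu)$ at $z=0$.*

**Proof.** *Step 1: the linearized system.* Let $(p,m)$ be a real solution at $z\in[0,1]$, and let $\mathcal A=I-D_{(p,m)}\mathcal T(z,p,m)$. We claim that
$$\|(\dot p,\dot m)\|\le C\|\mathcal A(\dot p,\dot m)\|,\qquad\forall(\dot p,\dot m)\in\mathcal X.\tag{A.5}$$
It suffices to treat real pairs. Write $\mathcal A(\dot p,\dot m)=(p^\circ,m^\circ)$, and let $A$ be the norm of this pair. Then $\dot p=p^\circ+\nabla w$ and $\dot m=m^\circ+\rho$, where $w=\mathcal R(h,\ell)$, $\rho=\mathcal D(j)$ and
$$h=zG'\rho_T+h^\circ,\qquad\ell=zF'\rho-p\cdot\nabla w+\ell^\circ,\qquad j=-p\rho-m\nabla w+j^\circ.$$
Here $F',G'$ are the derivatives at $m$. By Lemma A.1, the quantities $\|h^\circ\|_\infty$, $\mathrm{Lip}(h^\circ)$, $\|\ell^\circ_s\|_\infty$ and $\|j^\circ_s\|_1$ are at most $CA$.

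Each $\rho_s$ has zero mass, and this implies $\langle F'_s\rho_s,\rho_s\rangle\ge0$. Indeed, suppose $\rho_s\ne0$ and let $\tilde m=(1-\theta)m_s+\theta|\rho_s|/\|\rho_s\|_1$. Then $\tilde m+\tau\rho_s$ is a probability density for small $\tau$. Monotonicity gives the inequality for the derivative at $\tilde m$, and we let $\theta\to0$. The same holds for $G'$.

*Step 2: conditional estimates.* Fix $t<T$ and $\omega$, and set
$$a=\sup_{s\in[t,T]}\mathbb E_t\|\rho_s\|_1,\qquad b=\|\rho_t\|_1+A,\qquad\mathcal E=\mathbb E_t\int_t^T\langle|\nabla w_s|^2,m_s\rangle ds.$$
By (A.1), the bounded function $c(s)=\mathbb E_t\|\nabla w_s\|_\infty$ satisfies
$$c(s)\le C(a+A)+C\int_s^T(\tau-s)^{-1/2}c(\tau)\,d\tau.$$
Gronwall's lemma and the formula for $w$ give
$$\sup_{s\in[t,T)}c(s)+\|w_t\|_\infty\le C(a+A).\tag{A.6}$$
Now apply (A.2). The two terms containing $p\cdot\nabla w$ cancel, and the terms containing $F',G'$ are nonnegative. Therefore
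$$\mathcal E\le C(a+A)\,b.\tag{A.7}$$
The equation for $\rho$ gives
$$\mathbb E_t\|\rho_s\|_1\le Cb+\int_t^s(s-\tau)^{-1/2}\Big(C\,\mathbb E_t\|\rho_\tau\|_1+\mathbb E_t\langle|\nabla w_\tau|,m_\tau\rangle\Big)d\tau.$$
For $\theta>0$, split the integral of the last term according to whether $s-\tau<\theta$. This bounds it by $2\sqrt\theta\sup c+(T\mathcal E/\theta)^{1/2}$. By Gronwall's lemma, (A.6) and (A.7),
$$a\le Cb+C\sqrt\theta\,(a+A)+C\theta^{-1/2}\sqrt{(a+A)b}.$$
Choosing $C\sqrt\theta=1/2$ and using Young's inequality, we obtain $a\le Cb$.

By (A.6), it follows that $\|\nabla w_t\|_\infty\le C(\|\rho_t\|_1+A)$ for every $(t,\omega)$. Hence $\|j_t\|_1\le C(\|\rho_t\|_1+A)$. A last application of Gronwall's lemma, for each fixed $\omega$, gives $\|\rho_t\|_1\le CA$. This proves (A.5).

*Step 3: continuation.* Suppose that $Y_0=(p,m)$ is a real solution at $z_0\in[0,1]$ and that $\mathcal A$ is invertible there. Then $\|Y_0\|\le C$ by Lemma A.1, and $\|\mathcal A^{-1}\|\le C$ by (A.5). So there are $\delta_1,\delta\in[1/C,1]$ such that, for $|z-z_0|<2\delta$, the map
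$$Y\longmapsto Y-\mathcal A^{-1}\big(Y-\mathcal T(z,Y)\big)$$
preserves the closed ball of centre $Y_0$ and radius $\delta_1$, and has derivative of norm at most $1/2$ on it. Its fixed point solves (A.3), is holomorphic in $z$, and is real for real $z$. The linearization there is invertible by a Neumann series.

At $z_0=0$ and $Y_0=(0,P\mu)$, the operator $I-\mathcal A$ has square zero, so $\mathcal A$ is invertible. We can thus advance from $0$ to $1$ in steps of length at most $\delta$, with the same constants at every step. Consecutive branches agree by local uniqueness and the identity theorem. The discs have equal radii and collinear centres, so the branches glue on their union, which contains $D$. $\square$

### A.3 Barron bounds for the Taylor coefficients

Let $H(x,\mu)$ be scalar or vector valued, possibly depending on $\omega$. We write $H\prec\pi$, and say that $H$ has degree $n$, if
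$$H(x,\mu)=\int e^{i\xi_0\cdot x}\prod_{l=1}^n\hat\mu(\xi_l)\,\lambda(d\xi)\quad\text{for all }(x,\mu),\qquad|\lambda|\le\pi,$$
where $\lambda$ may depend on $\omega$ but **the positive measure $\pi$ does not**. The degree can be raised by appending zero frequencies. All measures below depend measurably on their parameters, since they are built from kernels by products, images and integration. We use three rules.

1. Sums and time integrals are dominated by the corresponding sums and integrals of measures. The operators $\mathbb E_t$ and $P_s$ preserve $\prec\pi$.
2. If $H\prec\pi$ and $H'\prec\pi'$, then $H\cdot H'$ is dominated by a measure of weighted mass at most $[\pi][\pi']$. It is the image of $\pi\otimes\pi'$ obtained by adding the two $x$-frequencies and concatenating the others. Degrees add.
3. If a scalar $H\prec\pi$, then $\nabla P_sH\prec\chi_s(\xi_0)\pi$, where $\chi_s(\eta)=|\eta|e^{-s|\eta|^2/2}$. Moreover,
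$$\chi_s(\eta)\le s^{-1/2},\qquad\int_0^\infty\chi_s(\eta)^2ds\le1.\tag{A.8}$$

Let $u^n,p^n,m^n$ be the Taylor coefficients at $z=0$ of the solution in Lemma A.2, regarded as functions of $\mu$.

**Lemma A.3.** *There are numbers $a_n\le C^n$ for $n\ge1$ and $b_n\le C^n$ for $n\ge0$ such that:*

*(i) $u_0^n$ has degree $rn$ and is dominated by a measure of weighted mass at most $a_n$;*

*(ii) $p^n_t$ has degree $rn$, and $p^n_t\prec\pi^n_t$ with $\int_0^T[\pi^n_t]^2dt\le a_n^2$ and $\sqrt{T-t}\,[\pi^n_t]\le a_n$;*

*(iii) $\hat m^n_t(\eta)$ has degree $rn+1$ and is dominated by a measure of weighted mass at most $b_n\varpi(\eta)$.*

*The dominating measures depend on the kernels only through $\Gamma$.*

**Proof.** We have $p^0=0$ and $\hat m^0_t(\eta)=e^{-t|\eta|^2/2}\hat\mu(\eta)$, so we take $b_0=1$. Let $n\ge1$, and assume (i)–(iii) at lower orders. The geometric bounds are checked at the end.

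*Step 1: the backward equation.* Identifying coefficients in (A.3) gives $u^n=\mathcal R(h^n,\ell^n)$ and $p^n=\nabla u^n$, where
$$\ell^n_s=\sum_{n_1+\dots+n_r=n-1}\int e^{i\xi_0\cdot x}\prod_{l=1}^r\hat m_s^{n_l}(\xi_l)\,\lambda_{f_s}(d\xi)-\frac12\sum_{l=1}^{n-1}p^l_s\cdot p^{n-l}_s.$$
The term $h^n$ is the first sum with $(g,T)$ in place of $(f_s,s)$. Both have degree $rn$. Set
$$c_n=\sum_{n_1+\dots+n_r=n-1}b_{n_1}\cdots b_{n_r}+\sum_{l=1}^{n-1}a_la_{n-l}.$$
By (H′) and rules 1–2, we have $h^n\prec\Lambda$ and $\ell^n_s\prec\Lambda_s$, with
$$[\Lambda]+\int_0^T[\Lambda_s]\,ds+\sup_{s<T}(T-s)[\Lambda_s]\le Cc_n.\tag{A.9}$$
Hence $u^n_0\prec\Lambda+\int_0^T\Lambda_s\,ds$, and
$$p^n_t\prec\pi^n_t:=\chi_{T-t}(\xi_0)\Lambda+\int_t^T\chi_{s-t}(\xi_0)\Lambda_s\,ds.$$
Minkowski's inequality and the second part of (A.8) bound the $L^2(0,T)$ norm of $[\pi^n_t]$ by $Cc_n$.

For the pointwise bound, use the first part of (A.8) and split the integral at $(t+T)/2$. Apply the supremum in (A.9) on the first half and the integral in (A.9) on the second. This gives $\sqrt{T-t}\,[\pi^n_t]\le Cc_n$. Thus (i) and (ii) hold with $a_n=C_0c_n$, where $C_0\le C$ does not depend on $n$.

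*Step 2: the forward equation.* Let $H\prec\pi$ be represented by $\lambda$, and let $j$ be an order at which (iii) holds. Then
$$\langle e^{i\eta\cdot x}H,m^j_s\rangle=\int\hat m^j_s(\eta+\xi_0)\prod_{l\ge1}\hat\mu(\xi_l)\,\lambda(d\xi)\tag{A.10}$$
is dominated by a measure of weighted mass at most $b_j\varpi(\eta)[\pi]$. By (A.3),
$$\hat m^n_t(\eta)=-\sum_{l=1}^n\int_0^te^{-(t-s)|\eta|^2/2}\,i\eta\cdot\langle e^{i\eta\cdot x}p^l_s,m^{n-l}_s\rangle\,ds.$$
The Cauchy–Schwarz inequality and (A.8) give $\int_0^t\chi_{t-s}(\eta)[\pi^l_s]ds\le a_l$. So (iii) holds with $b_n=\sum_{l=1}^na_lb_{n-l}$.

*Step 3: geometric growth.* The formal series $A(z)=\sum_{n\ge1}a_nz^n$ satisfies
$$\sum_{n\ge0}b_nz^n=\frac1{1-A},\qquad A=C_0\big(z(1-A)^{-r}+A^2\big).$$
By the implicit function theorem, the second equation has a holomorphic solution near $(z,A)=(0,0)$. It depends only on $C_0$ and $r$, and its coefficients are the $a_n$. Hence $a_n,b_n\le C^n$. $\square$

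### A.4 Proof of Theorem 2.1

*Step 1: resummation.* Let $\psi$ be a conformal map from the unit disc onto $D$, with $\psi(0)=0$ and $\psi(\vartheta)=1$ for some $\vartheta\in(0,1)$. The number $\vartheta$ depends only on $\delta$. Since $|\psi|\le2$, the coefficient $\psi_{n,l}$ of order $l$ of $\psi^n$ satisfies $|\psi_{n,l}|\le2^n$.

Let $H$ be a vector-valued holomorphic function on $D$ with $|H|\le C$, and let $H_n$ be its Taylor coefficients at $0$. The coefficient of order $l$ of $H\circ\psi$ is $\sum_{n\le l}\psi_{n,l}H_n$, and its norm is at most $C$ by Cauchy's estimate. Truncating the series of $H\circ\psi$ and evaluating at $\vartheta$, we get
$$\Big|H(1)-\sum_{n=0}^N\gamma_{N,n}H_n\Big|\le\frac{C\vartheta^{N+1}}{1-\vartheta},\qquad\gamma_{N,n}=\sum_{l=n}^N\psi_{n,l}\vartheta^l,\qquad|\gamma_{N,n}|\le\frac{2^n}{1-\vartheta}.\tag{A.11}$$
The coefficients $\gamma_{N,n}$ do not depend on $H$.

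*Step 2: conclusion.* For each $(x,\mu)$, let $H(z)=(u_0(x),\sqrt T\,\nabla u_0(x))$, computed from the solution at $z$. By Lemma A.2 and (A.1), $H$ is holomorphic and bounded by $C$ on $D$. By Lemma A.1, $H(1)=\mathbf U_0(x,\mu)$.

Choose $N\le C\log(1/\varepsilon)$ so that the error in (A.11) is at most $\varepsilon$. By Lemma A.3, the sum in (A.11) has degree $rN$ and is represented by a deterministic measure $\lambda$ with
$$[\,|\lambda|\,]\le C\sum_{n\le N}(2C)^n\le\varepsilon^{-C}.$$
The function $v(y)=\mathrm{Re}\int e^{i\xi\cdot y}\lambda(d\xi)$ has the required properties. $\square$

### A.5 Proof of Theorem 2.2

In this subsection, $c$ denotes absolute constants.

**Lemma A.4.** *Let $M\ge1$ and $\theta\in(0,\frac12]$. Let $v(y)=\int e^{i\xi\cdot y}\lambda(d\xi)$ be a scalar or vector function on $(\mathbb R^d)^{1+n}$ with $\int\max_l\varpi(\xi_l)\,|\lambda|(d\xi)\le M$. There is a sum $\tilde v(y)=\sum_{j\le J}c_je^{i\xi^j\cdot y}$, with $\xi^j\in\mathrm{supp}\,\lambda$ and*
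$$\sum_j|c_j|\le M,\qquad|\xi^j_l|\le c\kappa\Big(\frac M\theta\Big)^4,\qquad J\le c\,d(n+1)\frac{M^2}{\theta^2}\log\frac{(n+1)M(2+\kappa R)}\theta,$$
*such that $\big|\int(v-\tilde v)\,d(\mu_0\otimes\dots\otimes\mu_n)\big|\le\theta$ for all $\mu_0,\dots,\mu_n\in\mathcal B_R$.*

**Proof.** It suffices to obtain the error $7\theta$. Discard the frequencies with $\max_l|\xi_l|>\kappa(M/\theta)^4$. Their total mass is at most $\theta$. Keep the notation $v,\lambda$ for what remains, and let $M_0\le M$ be the mass of $|\lambda|$. We may assume $M_0>0$.

Draw $\xi^1,\dots,\xi^J$ independently from $|\lambda|/M_0$, and set $c_j=\frac{M_0}J\frac{d\lambda}{d|\lambda|}(\xi^j)$. At a fixed $y$, the mean of $|v-\tilde v|$ is at most $M/\sqrt J\le\theta$. By the bounded differences inequality, $|v-\tilde v|$ exceeds $2\theta$ with probability at most $\exp(-J\theta^2/2M^2)$.

Both functions are Lipschitz for the norm $\max_l|y_l|$, with constant $L'=(n+1)M\kappa(M/\theta)^4$. Let $R'=R\sqrt{(n+1)M/\theta}$. The set $\{\max_l|y_l|\le R'\}$ has a $\theta/L'$-net with at most $(1+2R'L'/\theta)^{d(n+1)}$ points. For $J$ of the stated order, a union bound gives a realization with $|v-\tilde v|\le4\theta$ on this set. By Markov's inequality, its complement has measure at most $\theta/M$ under $\mu_0\otimes\dots\otimes\mu_n$, and so contributes at most $2\theta$. $\square$

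*Step 1: a sparse polynomial in Fourier coefficients.* Apply Theorem 2.1, then Lemma A.4 with $M=\varepsilon^{-C}$, $\theta=\varepsilon$ and $\mu_0=\delta_x$. For $|x|\le R$ and $\mu\in\mathcal B_R$, the function $\mathbf U_0$ is within $2\varepsilon$ of
$$\mathrm{Re}\sum_{j\le J}c_j\,e^{i\xi^j_0\cdot x}\prod_{l=1}^n\hat\mu(\xi^j_l).\tag{A.12}$$
Here $J\le d\,\varepsilon^{-C}\log(2+\kappa R)$, and all frequencies are bounded by $\kappa'=\kappa\varepsilon^{-C}$.

Separating real and imaginary parts turns each term into $2^{n+1}$ multiples of products $t_0\cdots t_n$. In these, $t_0$ is the sine or cosine of $\xi^j_0\cdot x$, and $t_l$ is the $\mu$-mean of the sine or cosine of $\xi^j_l\cdot y$. We use the polarization identity
$$t_0\cdots t_n=\frac{(n+1)^{n+1}}{2^{n+1}(n+1)!}\sum_{\epsilon\in\{\pm1\}^{n+1}}\epsilon_0\cdots\epsilon_n\,Q\Big(\frac{\epsilon\cdot t}{n+1}\Big),$$
where $Q(s)=s^{n+1}$ on $[-1,1]$, extended by constants. Thus (A.12) is a combination of at most $4^{n+1}J\le J\varepsilon^{-C}$ values of $Q$. The norms of the coefficients sum to at most $M'=(2e)^{n+1}M\le\varepsilon^{-C}$.

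*Step 2: the networks.* Consider an $L'$-Lipschitz function on $\mathbb R$ that is constant on each side of an interval of length $\ell$. It is uniformly within $\theta$ of a network with one hidden layer of $c(1+L'\ell/\theta)$ neurons. For ReLU one interpolates linearly, and for $\tanh$ one uses a staircase of steep sigmoids. We take $\theta=\varepsilon/(5(n+1)M')$.

Apply this to the sine and the cosine, frozen outside $[-\kappa'R/\sqrt\theta,\kappa'R/\sqrt\theta]$. Each needs at most $(1+\kappa R)\varepsilon^{-C}$ neurons. Composing with $y\mapsto\xi^j_l\cdot y$ for $l\ge1$ defines $\varphi$, with $k=2nJ$. By Markov's inequality, $\langle\varphi,\mu\rangle$ gives each $t_l$, $l\ge1$, within $3\theta$.

The first hidden layer of $\Psi$ computes the $t_0$ in the same way, and reproduces each latent coordinate within $\theta$ on $[-2,2]$. The second hidden layer computes each value of $Q$ within $\theta$. Since $Q$ is $(n+1)$-Lipschitz, the total error with respect to (A.12) is at most $5(n+1)\theta M'=\varepsilon$.

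The hidden layer of $\varphi$ and the first hidden layer of $\Psi$ have at most $J(1+\kappa R)\varepsilon^{-C}$ neurons, each with at most $d$ incoming weights. The second hidden layer of $\Psi$ has at most $J\varepsilon^{-C}$ neurons, each with at most $(1+\kappa R)\varepsilon^{-C}$ incoming and $d+1$ outgoing weights. There are thus at most $dJ(1+\kappa R)\varepsilon^{-C}$ parameters. We conclude by replacing $\varepsilon$ with $\varepsilon/3$. $\square$

### A.6 Proof of Theorem 3.1

We work in the moving frame and denote by $\mathcal J(\beta,\mu)$ the cost of a feedback $\beta$ in the control problem. By symmetry of $f$, for probability measures $m,m'$,
$$|\mathcal F_s(m')-\mathcal F_s(m)-\langle F_s(m),m'-m\rangle|\le C\|m'-m\|_1^2,\tag{A.13}$$
and likewise for $\mathcal G$.

Call *price* a pair $q=(F_s(\cdot,\bar m_s),G(\cdot,\bar m_T))$, where $\bar m$ is any fixed non-anticipative flow of probability measures. A price is a pair of random couplings that do not depend on the current measure, so it is monotone. It satisfies (H′) with $\Gamma$ replaced by its image $\Gamma'$ under $\xi\mapsto(\xi_0,0,\dots,0)$. The measure $\Gamma'$ is the same for all prices. Let $(p^q,m^q)(z)$ be the corresponding solution from Lemma A.2, and set $\beta^q=-p^q(1)$.

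*Step 1: $V(0,\mu)=\inf_q\mathcal J(\beta^q,\mu)$.* Let $\theta\in(0,1)$, and let $\beta$ be $\theta^2$-optimal, with flow $m$. Let $q$ be the price of $m$, and let $m^*$ be the flow of $\beta^q$. By (A.4), the costs of $\beta$ and $\beta^q$ against the fixed price $q$ differ by
$$\Delta=\tfrac12\mathbb E\int_0^T\langle|\beta_s-\beta^q_s|^2,m_s\rangle\,ds.$$
The mixture $m^\theta=(1-\theta)m+\theta m^*$ is the flow of the bounded feedback
$$\beta^\theta=\frac{(1-\theta)\beta m+\theta\beta^qm^*}{m^\theta},$$
with $0/0=0$. Jensen's inequality for the control cost and (A.13) give
$$\mathcal J(\beta^\theta,\mu)\le\mathcal J(\beta,\mu)-\theta\Delta+C\theta^2.$$
Since $\beta$ is $\theta^2$-optimal, we get $\Delta\le C\theta$.

Girsanov's theorem and Pinsker's inequality, applied for each $\omega$, yield $\mathbb E\|m_s-m^*_s\|_1^2\le2\Delta$. By (A.13) again,
$$\mathcal J(\beta^q,\mu)\le\mathcal J(\beta,\mu)+C\Delta\le V(0,\mu)+C\theta.$$
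Letting $\theta\to0$ proves the claim, the reverse inequality being immediate.

*Step 2: a majorant common to all prices.* With $(p,m)=(p^q,m^q)(z)$, set
$$H(z)=\mathbb E\Big[\int_0^T\Big(\tfrac12\langle p_s\cdot p_s,m_s\rangle+\mathcal F_s(m_s)\Big)ds+\mathcal G(m_T)\Big].$$
This function is holomorphic and bounded by $C$ on $D$, and $H(1)=\mathcal J(\beta^q,\mu)$.

By Lemma A.3 and (A.10), the integral $\int_0^T\langle p^l_s\cdot p^{l'}_s,m^j_s\rangle ds$ is dominated by a measure of weighted mass at most $a_la_{l'}b_j$. Each term in the expansion of $\mathcal F_s$ or $\mathcal G$ is dominated by one of weighted mass at most $Bb_{n_0}\cdots b_{n_r}$. Hence the $n$-th Taylor coefficient of $H$ has degree $rn+r+1$ and is dominated by a measure of weighted mass at most $C^{n+1}$. This measure does not depend on $q$.

By (A.11), there are $n\le C\log(1/\varepsilon)$ and a measure $\pi$ with $[\pi]\le\varepsilon^{-C}$ such that, for every price $q$, some $|\lambda_q|\le\pi$ satisfies
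$$\Big|\mathcal J(\beta^q,\mu)-\int\prod_{l=1}^n\hat\mu(\xi_l)\,\lambda_q(d\xi)\Big|\le\varepsilon\qquad\text{for all }\mu.$$
Let $\bar\pi$ be the sum of the marginals of $\pi$ in $\xi_1,\dots,\xi_n$. Telescoping the product and using Step 1, we obtain
$$|V(0,\mu)-V(0,\mu')|\le2\varepsilon+\int|\hat\mu-\hat\mu'|\,d\bar\pi,\qquad\int\varpi\,d\bar\pi\le M:=\varepsilon^{-C}.$$

*Step 3: sampling.* Apply Lemma A.4 to $v(y,y')=\int e^{i\eta\cdot(y-y')}\bar\pi(d\eta)$, with $\theta=\varepsilon^2/M$. The selected frequencies have the form $(\eta_j,-\eta_j)$. For $\mu,\mu'\in\mathcal B_R$,
$$\Big(\int|\hat\mu-\hat\mu'|\,d\bar\pi\Big)^2\le M\int v\,d(\mu-\mu')^{\otimes2}\le M^2\max_j|\hat\mu(\eta_j)-\hat\mu'(\eta_j)|^2+4\varepsilon^2.$$
This proves (3.1) after replacing $\varepsilon$ with $\varepsilon/4$.

Finally, with the constant $C$ of (3.1), define on $\mathbb C^J$ the Lipschitz function
$$\Psi_0(\zeta)=\inf_{\mu'\in\mathcal B_R}\Big\{V(0,\mu')+\varepsilon^{-C}\max_j|\zeta_j-\hat\mu'(\eta_j)|\Big\}.$$
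By (3.1), $\Psi_0((\hat\mu(\eta_j))_j)$ is within $\varepsilon$ of $V(0,\mu)$ on $\mathcal B_R$. We approximate the features as in A.5, and $\Psi_0$ on a compact set by the classical universal approximation theorem. $\square$

### A.7 Proof of Theorem 4.1

*Step 1: the equilibrium.* Write $K=K_1+K_2$, where $K_2$ is the term of frequency $L$. Then
$$|\nabla K|\le3a,\qquad\|\nabla^2K_1\|\le2a,\qquad|\nabla K_2|\le\frac1{100L},\qquad\|\nabla^2K\|\le\frac14.$$
Optimal paths are straight lines. If $m$ denotes the terminal law, then
$$U(0,x,\mu)=\min_y\big\{\tfrac12|y-x|^2+K*m(y)\big\},$$
and the function being minimized is strictly convex. The equilibrium condition for the terminal position $X(x)$ is therefore
$$X(x)=x-\int\nabla K\big(X(x)-X(y)\big)\,\mu(dy),\qquad m=X_\#\mu.$$
The right-hand side is a contraction in the supremum norm of $X-\mathrm{id}$. This gives existence and uniqueness. Moreover $|X(x)-x|\le3a$, and so
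$$L\,\big|X(x)-x+\nabla K_1*\mu(x)\big|\le12a^2L+0.01\le0.04.\tag{A.14}$$

*Step 2: two measures with the same features.* Let $S=\{0\}\times\{0,\pi\}^n$. For $s,y\in S$, set
$$h_s(y)=\exp\Big(-\frac{i\pi}4\sum_{j=1}^n\cos(y_j-s_j)\Big).$$
The matrix $(h_s(y))$ is the $n$-th tensor power of a $2\times2$ matrix with orthogonal rows and entries of modulus one. Hence the vectors $2^{-n/2}h_s$ form an orthonormal basis of $\mathbb C^S$.

We now use the standard argument that such a matrix is far from having low rank. Let $E\subset\mathbb R^S$ be the orthogonal complement of $1,\cos y_1,\dots,\cos y_n,\varphi_1,\dots,\varphi_k$, and let $\Pi_E$ be the orthogonal projection onto $E$. By assumption, $\dim E\ge2^{n-1}$. Since $\sum_s\|\Pi_Eh_s\|_2^2=2^n\dim E$, some $s$ satisfies $\|\Pi_Eh_s\|_2^2\ge2^{n-1}$.

For $h$ equal to the real or the imaginary part of this $h_s$, the vector $e=\Pi_Eh$ has $\|e\|_2^2\ge2^{n-2}$. The probability measures $\nu^\pm=2e_\pm/\|e\|_1$ give the same mean to $\varphi$ and to each $\cos y_j$. They also satisfy
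$$|\langle h_s,\nu^+-\nu^-\rangle|\ge\frac{2\|e\|_2^2}{\|e\|_1}\ge2^{1-n/2}\|e\|_2\ge1.$$
Let $\zeta=s+(0,\frac\pi2,\dots,\frac\pi2)$ and $\mu^\pm=\frac12(\nu^\pm+\delta_\zeta)$. These measures belong to $\mathcal B_{5\sqrt d}$, and $\langle\varphi,\mu^+\rangle=\langle\varphi,\mu^-\rangle$.

*Step 3: their values differ.* For $y\in S$, direct computation and the identity $La/2n=\pi/4$ give
$$-L\,\partial_0K_1*\mu^\pm(y)=-\frac\pi4\sum_{j=1}^n\cos(y_j-s_j),$$
$$-L\,\partial_0K_1*\mu^\pm(\zeta)=\frac\pi4\sum_{j=1}^n\cos s_j\,\langle\cos y_j,\nu^\pm\rangle.$$
The second quantity is the same for both signs. Let $m^\pm$ be the terminal laws, and let $e_0$ be the unit vector of the coordinate $x_0$. By (A.14),
$$|\hat m^+(Le_0)-\hat m^-(Le_0)|\ge\tfrac12|\langle h_s,\nu^+-\nu^-\rangle|-0.08\ge0.4.$$
The function $\tau\mapsto K*m^\pm(\tau e_0)$ is a trigonometric polynomial whose coefficient of $e^{-iL\tau}$ is $\hat m^\pm(Le_0)/(200L^2)$. Hence
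$$\sup_{|y|\le\pi}|K*m^+(y)-K*m^-(y)|\ge2\cdot10^{-9}n^{-4}.$$
Finally, for $|y|\le\pi$,
$$K*m^\pm(y)=\max_{|x|\le4}\big\{U(0,x,\mu^\pm)-\tfrac12|y-x|^2\big\}.$$
Indeed, the inequality $\ge$ follows from the formula for $U$, and equality holds at $x=y+\nabla K*m^\pm(y)$ by strict convexity.

It follows that $|U(0,x,\mu^+)-U(0,x,\mu^-)|\ge2\cdot10^{-9}n^{-4}$ for some $|x|\le4$. The map $\Psi(x,\langle\varphi,\cdot\rangle)$ takes the same value at $\mu^+$ and $\mu^-$, so its error is at least $10^{-9}d^{-4}$ at one of them. $\square$
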